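\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\ZM}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{Training vs Attack: One Identity for Bayes Optimal Membership Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membership attack tries to tell from a trained model whether a given sample was used to train it.
Sablayrolles et al.\ (2019) showed that, when the parameters follow a Gibbs posterior, the optimal attack is an averaged sigmoid of a calibrated loss, and concluded that it depends on the model only through its loss function.
We obtain both statements from one expression for the joint density of the parameters and the membership bit.
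Read as a function of the parameters, this expression is the training distribution. Read as a function of the bit, it is the attack.
The proof needs no intermediate theorem and no computation with ratios of normalizing constants.
A three-point example shows that the average in the theorem must be conditional on the observed model.
\end{abstract}

\section{Introduction}

\citet{suri2024} ask in their title: ``\emph{Do parameters reveal more than loss for membership inference?}''
The attacker in this question holds a sample $z_1$ and wants to know whether it served to train a model with parameters $\theta$.
A \emph{white-box} attacker sees $\theta$.
A \emph{black-box} attacker sees only losses, which can mean two things:
\begin{quote}
\emph{(i)} the function $\ell(\theta,\cdot)$, evaluated on any sample;\\
\emph{(ii)} the single value $\ell(\theta,z_1)$.
\end{quote}

The reference result on this question is Theorem~2 of \citet{sablayrolles2019}.
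It gives the optimal white-box attack in closed form under a Gibbs posterior, and its authors deduce that access~(i) is enough.
Their proof has two stages.
A first theorem expresses the attack through a likelihood ratio.
The two likelihoods are then expanded with their normalizing integrals, rearranged and divided.

That proof is already elementary, so the room for simplification is limited.
What can be removed is the first stage and the algebra of the second.
We write down the joint density of the membership bit and $\theta$, and check it by noting that proportional functions with the same nonzero integral are equal.

This paper makes two contributions:
\begin{itemize}
\item We prove the theorem, under its original assumptions, from a single identity. The same identity gives the sufficiency of access~(i).
\item We make the scope of the statement precise. Access~(ii) is nearly optimal when the calibration term can be approximated. It does not determine the optimal attack in general, and the formula becomes false if its expectation is read as unconditional.
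\end{itemize}

After discussing earlier work in Section~\ref{sec:related}, we give the model and the whole proof in Section~\ref{sec:model}.
Section~\ref{sec:approx}, on which the proof does not rely, deals with access~(ii).

\section{Related work}
\label{sec:related}

\paragraph{Membership attacks.}
\citet{shokri2017} learn an attack from shadow models, and \citet{yeom2018} relate loss-based attacks to overfitting.
\citet{ye2022} derive an approximate likelihood ratio test from the Gibbs assumption.
\citet{brannvall2026} unifies several practical attacks by assuming that a scalar output of the model follows an exponential family.
\citet{suri2024} replace the Gibbs assumption with a model of discrete-time SGD, under which the optimal attack needs the parameters.

\paragraph{Proofs of the optimal rule.}
The theorem and our notation are due to \citet{sablayrolles2019}.
\citet{chen2020} adapt their argument to generative models.
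\citet{yu2021} extend it to augmented data, with the same two stages; theirs is the shortest earlier proof we know.
\citet{lassila2025} recover the formula as a corollary of a result on graphs.
They write the expectation explicitly under the posterior law of the other memberships, and we follow them on this point.

\paragraph{Exponential tilts.}
The ideas we use are classical.
Two class densities that differ by an exponential factor give a logistic model for the class label \citep{anderson1972,qin1997}.
Adding or deleting an observation reweights a posterior, which is the basis of Bayesian cross-validation by importance sampling \citep{gelfand1992}.
Reading sufficiency off the form of a density is the easy half of the factorization criterion \citep{halmos1949}.
Our contribution is to arrange these ideas into one identity. The proof invokes no result from these works.

\section{Model and optimal attack}
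\label{sec:model}

This section recalls the setting of \citet{sablayrolles2019} and proves their result (Theorem~\ref{thm:main}).

\subsection{Distribution of the parameters}

The samples $z_1,\dots,z_n$ are i.i.d.
Independently of them, the membership bits $m_1,\dots,m_n$ are i.i.d.\ with $\prob(m_i=1)=\lambda\in(0,1)$.
For a measurable real-valued loss $\ell$ and a temperature $T>0$, training outputs $\theta$ with density
\begin{equation}
\label{eq:gibbs}
\prob(\theta\mid z_1,\dots,z_n,m_1,\dots,m_n)\;\propto\; e^{-\frac1T\sum_{i=1}^n m_i\ell(\theta,z_i)}.
\end{equation}
This presupposes that the right-hand side has a finite positive integral, and we assume nothing more.
Densities in $\theta$ refer to a fixed $\sigma$-finite measure, such as Lebesgue measure, counting measure or a prior.
Statements about conditional probabilities hold up to null sets.

\subsection{The inference problem}

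\begin{definition}[Optimal attack]
The optimal white-box attack on $z_1$ is $\M(\theta,z_1):=\prob(m_1=1\mid\theta,z_1)$.
\end{definition}

\paragraph{Notation.}
Let $\sigma(u)=e^u/(1+e^u)$ and $t_\lambda=\log\frac{\lambda}{1-\lambda}$.
The remaining data are $\ZM=(z_2,\dots,z_n,m_2,\dots,m_n)$, and $p_\ZM$ is the density~\eqref{eq:gibbs} for $m_1=0$.
The threshold and the score are
\begin{equation}
\label{eq:score}
\tau_\ZM(z_1):=-T\log\int e^{-\ell(t,z_1)/T}\,p_\ZM(t)\,dt,
\qquad
s:=\frac{\tau_\ZM(z_1)-\ell(\theta,z_1)}{T}.
\end{equation}
The threshold is finite, since the integrand is proportional to~\eqref{eq:gibbs} for $m_1=1$.
In the original paper these quantities are written $\tau_{p_\ZM}(z_1)$ and $s(z_1,\theta,p_\ZM)$.

\subsection{The optimal attack}

\begin{theorem}[{\citealp[Theorem~2]{sablayrolles2019}}]
\label{thm:main}
Under~\eqref{eq:gibbs}, the optimal attack is the following average over $\ZM$:
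\begin{equation}
\label{eq:main}
\M(\theta,z_1)=\esp\big[\sigma(s+t_\lambda)\;\big|\;\theta,z_1\big].
\end{equation}
Moreover, it depends on $\theta$ only through the function $\ell(\theta,\cdot)$.
\end{theorem}

\begin{proof}
Given $z_1$ and $\ZM$, the joint density of $m_1$ and $\theta$ is
\begin{equation}
\label{eq:joint}
\boxed{\;\prob(m_1,\theta\mid z_1,\ZM)=(1-\lambda)\,p_\ZM(\theta)\,e^{m_1(s+t_\lambda)}.\;}
\end{equation}
Indeed, \emph{fix $m_1$}. As functions of $\theta$, both sides are proportional to~\eqref{eq:gibbs}.
They also have the same integral: $1-\lambda$ if $m_1=0$, and $(1-\lambda)e^{t_\lambda}=\lambda$ if $m_1=1$, because the definition of $\tau_\ZM$ says that $\int e^s p_\ZM\,d\theta=1$.

Now \emph{fix $\theta$}. The values $m_1=0,1$ have weights proportional to $1$ and $e^{s+t_\lambda}$.
So $m_1$ has mean $\sigma(s+t_\lambda)$ given $(\theta,z_1,\ZM)$, and averaging given $(\theta,z_1)$ yields~\eqref{eq:main}.

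Finally, $\theta$ enters~\eqref{eq:joint} only through $\ell(\theta,\cdot)$.
This stays true when we integrate against the unconditional law of $\ZM$, which gives $\prob(m_1,\theta\mid z_1)$, and then normalize over $m_1$, which gives $\M$.
\end{proof}

\subsection{Comparison with earlier proofs}

\paragraph{What is removed.}
\citet{sablayrolles2019} reach~\eqref{eq:main} through two theorems, whose proofs contain seven displays; \citet{yu2021} use two theorems and five displays.
Here~\eqref{eq:main} takes one display and its two readings.
Conditioning a joint density is Bayes' rule in substance, so the underlying principle is unchanged.
The saving is that we never expand the evidence, write out the normalizers of~\eqref{eq:gibbs}, or simplify the logarithm of a ratio.
The form of the threshold is also explained: it is the value that gives the event $m_1=1$ its mass $\lambda$ in~\eqref{eq:joint}.

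\paragraph{Which expectation.}
The original statement writes $\esp_\ZM$ without naming a law.
Its proof begins with the law of total expectation, which produces the conditional law in~\eqref{eq:main}.
Property~\ref{prop:example} below shows that the unconditional reading is false, so we have not weakened the result.
Since the conditional law itself varies with $\theta$, the black-box conclusion does not follow from inspecting $s$ alone.
The last paragraph of our proof covers this point.

\paragraph{Other attackers and algorithms.}
The averaging step applies to any function $V$ of $(\theta,z_1,\ZM)$, and gives $\prob(m_1=1\mid V)=\esp[\sigma(s+t_\lambda)\mid V]$.
For instance, $V=(\theta,z_1,\dots,z_n)$ is the attacker of \citet{lassila2025}.

The preliminary theorem of \citet{sablayrolles2019}, which we bypassed, can also be recovered.
Suppose that an arbitrary algorithm outputs $\theta$ with density $f_{m_1}$ given $(m_1,z_1,\ZM)$, and put $p_\ZM=f_0$ and $s=\log(f_1/f_0)$.
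Where both densities are positive, \eqref{eq:joint} holds by definition.
Where exactly one vanishes, $m_1$ is determined, in agreement with $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$.
Both vanish with probability zero.
Hence~\eqref{eq:main} holds with this $s$, which is their Theorem~1.

\section{Approximations from a single loss value}
\label{sec:approx}

\subsection{Replacing the threshold}

\citet{sablayrolles2019} remark that a good approximation of the threshold makes the loss sufficient, and build their MAST and MALT attacks on this idea.
The following bound quantifies their remark.

\begin{property}
\label{prop:approx}
Let $\tau$ be a measurable real function of $z_1$ alone, and set
\[
\M_\tau:=\sigma\!\left(\frac{\tau(z_1)-\ell(\theta,z_1)}{T}+t_\lambda\right),
\qquad
\Delta:=\esp\,\big|\tau_\ZM(z_1)-\tau(z_1)\big|.
\]
Then $\esp|\M-\M_\tau|\le\Delta/(4T)$.
The rule that predicts membership when $\M_\tau>1/2$ has accuracy within $\Delta/(2T)$ of the best white-box rule.
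\end{property}

\begin{proof}
By~\eqref{eq:main}, $\M-\M_\tau=\esp[\sigma(s+t_\lambda)-\M_\tau\mid\theta,z_1]$.
Since $0\le\sigma'=\sigma(1-\sigma)\le1/4$, taking absolute values and expectations gives the first bound.
The second is the usual plug-in argument \citep{devroye1996}.
The best rule thresholds $\M$ at $1/2$.
When the two rules disagree, $1/2$ lies between $\M$ and $\M_\tau$, so the conditional loss of accuracy is $|2\M-1|\le2|\M-\M_\tau|$.
\end{proof}

In particular, access~(ii) is exactly optimal under their mean-field assumption that $p_\ZM$ does not depend on $\ZM$, since one can then take $\Delta=0$.

\subsection{An example with three parameter values}

\begin{property}
\label{prop:example}
There is a model satisfying~\eqref{eq:gibbs} in which $\M(\theta,z_1)$ is not a function of $(\ell(\theta,z_1),z_1)$.
In this model, \eqref{eq:main} fails if $\ZM$ is averaged under its unconditional law.
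\end{property}

\begin{proof}
Take $n=2$, $\lambda=1/2$, samples uniform on $\{1,2\}$, and $\theta\in\{1,2,3\}$ with counting measure.
Use the 0-1 loss $\ell(\theta,z)=\mathbf 1[\theta\ne z]$ and $T=1/\log2$.
Given $z_1=1$, the law of $\theta$ is $(85,85,70)/240$ if $m_1=0$ and $(124,64,52)/240$ if $m_1=1$ (Appendix~\ref{app:example}).
Thus $\ell(2,1)=\ell(3,1)$, whereas
\[
\M(2,1)=\frac{64}{149}\ne\frac{52}{122}=\M(3,1).
\]
An unconditional average of $\sigma(s+t_\lambda)$ over $\ZM$ is a function of $(\ell(\theta,z_1),z_1)$, so it cannot equal $\M$.
\end{proof}

\section{Conclusion}

Under a Gibbs posterior, training and attacking are the two conditionals of the joint density~\eqref{eq:joint}.
This gives the formula of \citet{sablayrolles2019} and the sufficiency of the loss function in a few lines.
The loss on the target sample alone does not always determine the optimal attack.
The accuracy lost by relying on it is controlled by how much the threshold varies with the rest of the training set.

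\begin{thebibliography}{14}

\bibitem[Anderson(1972)]{anderson1972}
J.~A. Anderson.
\newblock Separate sample logistic discrimination.
\newblock \emph{Biometrika}, 59, 1972.

\bibitem[Br\"annvall(2026)]{brannvall2026}
R.~Br\"annvall.
\newblock Exponential-family membership inference: From LiRA and RMIA to BaVarIA.
\newblock arXiv:2603.11799, 2026.

\bibitem[Chen et~al.(2020)]{chen2020}
D.~Chen, N.~Yu, Y.~Zhang, and M.~Fritz.
\newblock GAN-Leaks: A taxonomy of membership inference attacks against generative models.
\newblock In \emph{CCS}, 2020. arXiv:1909.03935.

\bibitem[Devroye et~al.(1996)]{devroye1996}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\newblock \emph{A Probabilistic Theory of Pattern Recognition}.
\newblock Springer, 1996.

\bibitem[Gelfand et~al.(1992)]{gelfand1992}
A.~E. Gelfand, D.~K. Dey, and H.~Chang.
\newblock Model determination using predictive distributions with implementation via sampling-based methods.
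\newblock In \emph{Bayesian Statistics 4}, 1992.

\bibitem[Halmos and Savage(1949)]{halmos1949}
P.~R. Halmos and L.~J. Savage.
\newblock Application of the Radon--Nikodym theorem to the theory of sufficient statistics.
\newblock \emph{Annals of Mathematical Statistics}, 20, 1949.

\bibitem[Lassila et~al.(2025)]{lassila2025}
M.~Lassila, J.~\"Ostman, K.-H. Ngo, and A.~Graell i Amat.
\newblock Practical Bayes-optimal membership inference attacks.
\newblock In \emph{NeurIPS}, 2025. arXiv:2505.24089.

\bibitem[Qin and Zhang(1997)]{qin1997}
J.~Qin and B.~Zhang.
\newblock A goodness-of-fit test for logistic regression models based on case-control data.
\newblock \emph{Biometrika}, 84, 1997.

\bibitem[Sablayrolles et~al.(2019)]{sablayrolles2019}
A.~Sablayrolles, M.~Douze, Y.~Ollivier, C.~Schmid, and H.~J\'egou.
\newblock White-box vs black-box: Bayes optimal strategies for membership inference.
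\newblock In \emph{ICML}, 2019. arXiv:1908.11229.

\bibitem[Shokri et~al.(2017)]{shokri2017}
R.~Shokri, M.~Stronati, C.~Song, and V.~Shmatikov.
\newblock Membership inference attacks against machine learning models.
\newblock In \emph{IEEE Symposium on Security and Privacy}, 2017.

\bibitem[Suri et~al.(2024)]{suri2024}
A.~Suri, X.~Zhang, and D.~Evans.
\newblock Do parameters reveal more than loss for membership inference?
\newblock \emph{TMLR}, 2024. arXiv:2406.11544.

\bibitem[Ye et~al.(2022)]{ye2022}
J.~Ye, A.~Maddi, S.~K. Murakonda, V.~Bindschaedler, and R.~Shokri.
\newblock Enhanced membership inference attacks against machine learning models.
\newblock In \emph{CCS}, 2022. arXiv:2111.09679.

\bibitem[Yeom et~al.(2018)]{yeom2018}
S.~Yeom, I.~Giacomelli, M.~Fredrikson, and S.~Jha.
\newblock Privacy risk in machine learning: Analyzing the connection to overfitting.
\newblock In \emph{CSF}, 2018.

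\bibitem[Yu et~al.(2021)]{yu2021}
D.~Yu, H.~Zhang, W.~Chen, J.~Yin, and T.-Y. Liu.
\newblock How does data augmentation affect privacy in machine learning?
\newblock In \emph{AAAI}, 2021. arXiv:2007.10567.

\end{thebibliography}

\appendix
\section{Derivations for the example}
\label{app:example}

In the model of Property~\ref{prop:example}, the weight of $\theta$ is proportional to $2^k$, where $k$ counts the training samples equal to $\theta$.
The table lists the resulting laws on $\{1,2,3\}$ given $z_1=1$.

\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Remaining data & Probability & $m_1=0$ & $m_1=1$\\
\midrule
$m_2=0$          & $1/2$ & $(1,1,1)/3$ & $(2,1,1)/4$\\
$m_2=1,\ z_2=1$  & $1/4$ & $(2,1,1)/4$ & $(4,1,1)/6$\\
$m_2=1,\ z_2=2$  & $1/4$ & $(1,2,1)/4$ & $(2,2,1)/5$\\
\midrule
Weighted average &       & $(85,85,70)/240$ & $(124,64,52)/240$\\
\bottomrule
\end{tabular}
\end{center}

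Replacing each parameter value by a unit interval gives the same numbers for Lebesgue measure on a bounded set.

\end{document}
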